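# Restricted kernel ridge regression without the cubic cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricted kernel ridge regression (KRR) fits $N$ data points using $k$ centers. Preconditioners with general guarantees, such as KRILL, factorize a $k\times k$ matrix, and this step dominates once $k\gg\sqrt N$. We give two solvers that need only $\widetilde O(Nk)$ operations, for every $k\le N$ and every choice of centers. The first handles any bounded kernel and any regularization $\mu\ge0$ in $\widetilde O(k)$ storage. It requires a diagonal shift of the kind that KRILL already adds for stability. The second requires no shift and applies whenever $\mu\ge k/N$. It handles the Euclidean Laplace kernel on arbitrary high-dimensional data, and it extends to every Matérn kernel at an extra cost polynomial in the dimension. Relaxing the threshold of either solver by a polynomial factor would improve on conjugate gradient for general dense linear systems.

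## 1 Motivation

When a data set is too large for full KRR, a standard remedy is to build the predictor from $k$ centers [2]. The problem is then specified by an $N\times k$ block of the kernel matrix. Díaz, Epperly, Frangella, Tropp, and Webber [1] proved that their KRILL preconditioner solves it in $O((N+k^2)k\log k)$ operations, whatever the kernel, centers, and regularization. They ended by asking whether one can approach the ideal cost $O(Nk)$ when $k\gg\sqrt N$. This regime is now the relevant one for large kernel models. Recent computations use millions of centers [4, 5], so a $k\times k$ factorization cannot even be stored.

This paper reaches the ideal cost up to logarithmic factors. The starting point is a detail of [1, Alg. 2]. To control rounding errors, KRILL shifts its system by the machine precision times $N$ times the trace of the kernel matrix on the centers. The product of the last two factors bounds the squared *nuclear* norm of the $N\times k$ block. The shift therefore controls the whole spectrum, and this makes the factorization unnecessary.

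*Cascade preconditioning* uses this observation to solve the shifted problem for any kernel in nearly linear storage (Theorem 1). *Random-shift preconditioning* removes the shift for Matérn kernels (Theorem 2). Reductions from dense linear systems explain the threshold in each result (Theorem 3).

### 1.1 Notation

A star denotes the conjugate transpose, $\dagger$ the pseudoinverse, and $\preceq$ the positive-semidefinite (psd) order. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\rm nuc}$ for the sum of singular values, and $\|z\|_M=(z^*Mz)^{1/2}$. A vector solves $Mz=b$ to *accuracy* $\varepsilon$ if its error in this norm is at most $\varepsilon\|M^{-1}b\|_M$.

Arithmetic is exact. Drawing a random number or evaluating the kernel between a data point and a center counts as one operation. Storage excludes the read-only input. The symbol $\widetilde O$ hides powers of logarithms of the problem parameters, accuracy, and failure probability. No algorithm here uses fast matrix multiplication.

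## 2 Algorithms and guarantees

Section 2.1 treats arbitrary kernels, Section 2.2 treats Matérn kernels, and Section 2.3 addresses optimality.

### 2.1 Restricted KRR with an arbitrary kernel

Let $A$ be an $N\times N$ psd kernel matrix with diagonal entries at most one. Let $\mathsf S$ index $k$ centers, and set $R=A(\mathsf S,\mathsf S)$. For labels $y$, regularization $\mu\ge0$, and shift $\eta\ge0$, we minimize

$$\|y-A(:,\mathsf S)\beta\|^2+\mu\beta^*R\beta+\eta\|\beta\|^2 .$$

The minimizer satisfies

$$M_\eta\beta=b,\qquad M_\eta=A(\mathsf S,:)A(:,\mathsf S)+\mu R+\eta I,\qquad b=A(\mathsf S,:)y. \tag{1}$$

The original problem has $\eta=0$. For a kernel with unit diagonal, KRILL takes $\eta=uNk$, where $u$ is the machine precision.

Write $X=A^{1/2}$, so that $A(:,\mathsf S)=X\,X(:,\mathsf S)$. The nuclear norm of a product is at most the product of the Frobenius norms. Hence every matrix $F$ with $k$ rows satisfies

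$$\|A(:,\mathsf S)F\|_{\rm nuc}^2\le N\operatorname{tr}(F^*RF). \tag{2}$$

Both algorithms rest on this inequality.

#### 2.1.1 Cascade preconditioning

For a matrix $C$ and a psd matrix $H$, define

$$\mathcal M(C,H)=C^*C+H+I .$$

The matrix $M_\eta/\eta$ has this form. The form is also preserved when we sample rows of $C$ and $H$ and apply the Woodbury identity. Dividing $C$ by $L$ and $H$ by $L^2$ costs about $L$ iterations. By (2), it also shrinks the sample by about $L$, which makes each iteration at the next level about $L^2$ times cheaper.

**Algorithm 1 (Cascade preconditioning).**

1. Set $C=A(:,\mathsf S)/\sqrt\eta$, $H=\mu R/\eta$, and $t=2\sqrt{1+(\mu+N/k)/\eta}$.
2. Obtain $\widehat C$ by sampling and rescaling $\widetilde O(k)$ rows of $C$.
3. Let $Z$ apply $O(t)$ Chebyshev steps for $\mathcal M(\widehat C,H)$, preconditioned by Invert$(\widehat C/t,H/t^2)$.
4. Run conjugate gradient (CG) on (1), with $Z$ as the inverse preconditioner.

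**Invert$(C,H)$.**

1. If the system has polylogarithmic size, invert it directly.
2. Otherwise, draw row-sampling matrices $\Omega_1,\Omega_2$ and define
$$B=\begin{bmatrix}\Omega_1C/L\\ \Omega_2H/L^2\end{bmatrix},\qquad H'=\begin{bmatrix}0&0\\0&\Omega_2H\Omega_2^*/L^2\end{bmatrix}.$$
3. Set $Z'=$ Invert$(B^*,H')$.
4. Return Chebyshev iteration for $\mathcal M(C,H)$, preconditioned by $I-B^*Z'B$.

Section 4.1 specifies the sampling probabilities and the polylogarithmic parameter $L$. Above the last level, the preconditioner consists only of indices and weights. Kernel entries are evaluated when needed.

#### 2.1.2 Theoretical guarantees

**Theorem 1 (Cascade preconditioning).** *Fix $\delta,\varepsilon\in(0,1)$. Let $A$ be any psd matrix with diagonal at most one, let $\mathsf S$ be any set of $k$ centers, and let $\mu\ge0$ and $\eta>0$. With probability at least $1-\delta$, the matrix $Z^{1/2}M_\eta Z^{1/2}$ has condition number at most $4$, and Algorithm 1 reaches accuracy $\varepsilon$ in $\lceil\log(2/\varepsilon)\rceil$ CG iterations. On this event, the whole computation uses*

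$$\widetilde O\left(Nk+k^2\sqrt{\frac{\mu+N/k}{\eta}}\right)\ \text{operations}\qquad\text{and}\qquad\widetilde O(k)\ \text{storage}. \tag{3}$$

*In particular, the cost is $\widetilde O(Nk)$ whenever $\eta\ge\eta_\star:=k/N+\mu k^2/N^2$.*

Suppose that $\mu\le N/k$, as in the KRILL benchmarks of [1]. For the system that KRILL actually solves, the cost (3) becomes

$$\widetilde O\big(k(N+u^{-1/2})\big).$$

At a fixed shift level $u$, both time and storage are thus nearly linear in the number of centers.

The theorem also covers the unshifted system when $M_0\succeq\eta I$, because then $M_0\preceq M_\eta\preceq2M_0$. In other cases the shift changes the solution. The next result bounds its effect.

**Proposition 1 (Effect of the shift).** *Let $\beta$ solve (1) with $\eta>0$.*

*(a) The unshifted residual satisfies $\|M_0\beta-b\|\le\frac12\sqrt\eta\,\|y\|$.*

*(b) Suppose that $\eta\le\mu^2k/(2N)$ and*

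$$A\preceq\frac{2N}{k}X(:,\mathsf S)X(:,\mathsf S)^*+\mu I. \tag{4}$$

*If $y$ is a fixed signal plus centered noise of covariance $\varsigma^2I$, then the mean squared error of the fitted values is at most four times that of full-data KRR.*

Condition (4) is the usual event behind Nyström risk bounds [9, 10]. Uniform centers satisfy it with high probability once $k\gtrsim N\max_i[A(A+\mu I)^{-1}]_{ii}\log N$. The shift $\eta_\star$ is admissible for every $\mu\ge3$. It therefore preserves this guarantee throughout the range $\mu=N^p$, $p>0$, used in learning theory [11].

### 2.2 Restricted KRR with a Matérn kernel

After rescaling the data, the Matérn kernel of smoothness $\nu>0$ on $\mathbb R^d$ is

$$K(x,x')=\mathbb E\exp\left(-\frac{\|x-x'\|^2}{2\sigma^2}\right), \tag{5}$$

where $\sigma^2$ has the gamma distribution with shape and rate $\nu$. The case $\nu=1/2$ is the Laplace kernel $e^{-\|x-x'\|}$.

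#### 2.2.1 Random-shift preconditioning

A scalar shift can be much larger than the smallest eigenvalues of $\mu R$. We replace it by $\mu P$, where $P=(FF^*)^{-1}$ is a random matrix satisfying

$$\operatorname{tr}(P^{-1}R)=\widetilde O(k),\q\quad \mathbb EP\preceq\widetilde O(1)\,R .$$

By (2), the first property makes each shifted system cheap. The second ensures that a few corrections with independent shifts remove the bias. No individual $P$ needs to approximate $R$ spectrally.

**Algorithm 2 (Random-shift preconditioning).** Start from $\beta=0$ and repeat $\widetilde O(1)$ times:

1. Draw a new factor $F$ from a random tree on the centers (Lemma 4).
2. Form $C=A(:,\mathsf S)F/\sqrt\mu$ and $H=F^*RF$.
3. Use the cascade to solve $\mathcal M(C,H)z=F^*(b-M_0\beta)/\mu$ to accuracy $1/2$.
4. Set $\beta\leftarrow\beta+Fz$.

#### 2.2.2 Theoretical guarantees

**Theorem 2 (Random-shift preconditioning).** *Fix $\nu>0$ and $\delta,\varepsilon\in(0,1)$. Let $A$ be the Matérn matrix of any $N$ points in $\mathbb R^d$, where $d\le N$. Choose any $k$ distinct points as centers, let $\mu>0$, and suppose a bound $R\succeq\lambda I\succ0$ is given. With probability at least $1-\delta$, Algorithm 2 solves the unshifted system $M_0\beta=b$ to accuracy $\varepsilon$ in*

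$$\widetilde O\left(Nk\,d^{\lceil\nu\rceil-1}+k^2\sqrt{\frac{N}{k\mu}}\right) \tag{6}$$

*operations. The bound depends on $\lambda$ only logarithmically. Constants and logarithmic exponents depend only on $\nu$.*

If $\mu\ge k/N$, the second term is at most $Nk$. The total is then $\widetilde O(Nk)$ for $\nu\le1$. For $\nu\le2$ it is $\widetilde O(Nkd)$, which matches the cost of computing the distances directly. No assumption is made on the bandwidth, the distribution of the data, or the quality of the centers. Unlike Algorithm 1, this method stores $C$ and $H$.

### 2.3 Limits on further improvement

**Theorem 3 (Reductions from dense systems).** *Fix $N,k,\mu,\eta$. Suppose a method solves (1) to accuracy $1/2$, with probability at least $1/2$, in $T$ operations. In each case below, the stated systems can be solved to relative residual $\varepsilon$ in $\widetilde O(T+N+k^2)$ expected operations.*

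*(a) The method accepts every psd $A$ with diagonal at most one, $k<N$, and $\mu\ge1$. The systems are all those with a $k\times k$ matrix $\kappa^{-1}I\preceq H\preceq I$, where $\kappa\eta\le\mu$.*

*(b) The method accepts all Matérn instances in dimension $n+1$ for a fixed $\nu\ge1$, with $\eta=0$, $k=2n$, and $N=(m+1)k$. The systems are all those with an $n\times n$ matrix whose singular values lie in $[1/\kappa,1]$, where $\kappa^2\mu\le m$.*

At the largest allowed $\kappa$, CG takes about $k^2\sqrt{\mu/\eta}$ operations in case (a). This matches the second term of (3) whenever $\mu\ge N/k$. In particular, it matches $ku^{-1/2}$ at $\mu=N/k$. In case (b), CG on the normal equations takes about $k^2\sqrt{N/(k\mu)}$ operations, the second term of (6).

Thus an $\widetilde O(Nk)$ method with a polynomially smaller threshold than $\eta_\star$, for all $\mu$, or than $k/N$, for $\nu=1$, would beat CG on general dense systems. Taking $\eta=0$ and $N=2k$ in (a) gives a further consequence. An ideal method with no shift and no assumption on the kernel would solve all polynomially conditioned positive-definite systems in nearly quadratic time.

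## 3 Background and comparisons with other preconditioners

**Preconditioned iterations.** If the preconditioned matrix has condition number $\kappa$, then $j$ steps of CG give accuracy $2((\sqrt\kappa-1)/(\sqrt\kappa+1))^j$. Chebyshev iteration has the same bound when the spectral endpoints are known [12]. Its output is a symmetric linear function of the right-hand side, so it can serve as a preconditioner in turn [13].

### 3.1 Preconditioners for restricted KRR

**Methods with a factorization.** FALKON [3] and KRILL [1] use order $k^3$ operations and $k^2$ storage for their preconditioners. Fast matrix multiplication reduces the operation count to $k^\omega$, which still exceeds $Nk$ when $k>N^{1/(\omega-1)}$. Replacing KRILL's factorization by an inner CG loop gives the bound $\widetilde O(Nk+k^2u^{-1/2})$. Theorem 1 improves its second term by a factor of $k$.

**Methods for large models.** EigenPro 3 [4] uses projected stochastic gradients, and BLOKS [5] uses a sketched block Jacobi preconditioner. Both avoid quadratic storage. We know of no $\widetilde O(Nk)$ guarantee for either method on arbitrary inputs. Block-Nyström [6] saves work by changing the kernel approximation to an average of smaller ones.

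### 3.2 Multilevel solvers

The closest earlier work is by Dereziński and Sidford [7], building on [8]. The cascade follows their strategy of raising the regularization and alternating between primal and dual systems. For $\mu=0$, the operation count in Theorem 1 follows from (2) and their regression bound [7, Thm. 29].

Their solvers do not apply directly when $\mu>0$. The regression solver needs a factor of $R$, and the positive-definite solver needs the entries of $A(\mathsf S,:)A(:,\mathsf S)$. Computing either defeats the purpose. Their solvers also store dense sketches. Our recursion on pairs $(C,H)$ needs neither the factor nor the product, and it uses nearly linear storage.

To sample rows, we use the decreasing-regularization scheme of [14] and the random projections of [15]. The treatment of $H$ uses the regularized Nyström identity, as in [10].

### 3.3 Random and hierarchical approximations

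Random partitions appear in kernel approximation in [16], overlapping trees in [17], and tree-structured covariances in [18, 19]. We use the symmetric factorization technique of [20]. Preconditioners controlled only in expectation were studied in [21], and removing a shift by repeated correction is the proximal point method; see [22]. Lemma 4 supplies the two estimates that let these ideas work for Matérn kernels without exponential dependence on $d$.

Backurs, Indyk, and Schmidt [23] give conditional quadratic lower bounds for full-data KRR. Theorem 3 concerns the cost that remains after the kernel entries are available.

## 4 Theoretical results

### 4.1 Proof of Theorem 1

Define the *weight* $w(C,H)=\|C\|_{\rm nuc}+\operatorname{tr}H$. Then $\|\mathcal M(C,H)\|\le(1+w(C,H))^2$. For $L\ge1$, we have $w(C/L,H/L^2)\le w(C,H)/L$ and

$$\mathcal M(C/L,H/L^2)\preceq\mathcal M(C,H)\preceq L^2\mathcal M(C/L,H/L^2). \tag{7}$$

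**Proposition 2.** *Suppose we have entry access to $C\in\mathbb R^{n\times k}$ and a psd $H\in\mathbb R^{k\times k}$. Let $t\ge1$ satisfy $w(C/t,H/t^2)\le k$. With probability at least $1-\delta$, we can build an inverse preconditioner for $\mathcal M(C,H)$ that achieves condition number at most $4$. Construction takes $\widetilde O(nk+tk^2)$ operations, each application takes $\widetilde O(tk^2)$, and the storage is $\widetilde O(k)$.*

This proposition implies Theorem 1. Indeed, the matrices in Algorithm 1 satisfy $\|C\|_{\rm nuc}\le\sqrt{Nk/\eta}$ by (2), and $\operatorname{tr}H\le\mu k/\eta$. Hence $w(C/t,H/t^2)\le k/2+k/4$. The vector $b$ and each product with $M_\eta$ can be accumulated row by row in $O(Nk)$ operations and $O(k)$ storage.

To prove the proposition, set $\Lambda=c_0\log(2nkt/\delta)$ for a large absolute constant $c_0$. This value stays fixed throughout the recursion. Call a symmetric matrix $Z$ an *$\epsilon$-inverse* of $M$ if

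$$(1-\epsilon)M^{-1}\preceq Z\preceq(1+\epsilon)M^{-1}.$$

Chebyshev iteration converts a preconditioner with condition number $\kappa$ into an $\epsilon$-inverse in $O(\sqrt\kappa\log(2/\epsilon))$ steps.

We use the following consequence of the matrix Bernstein and scalar Chernoff inequalities [24]. Let $V$ have rows $v_i^*$ and at most $e^\Lambda$ columns. Suppose that

$$u_i\ge v_i^*(V^*V+I)^{-1}v_i,\qquad\sum_iu_i\le60s,\qquad s\ge1 .$$

Keep row $i$ independently with probability $p_i=\min(1,c\Lambda u_i)$, and rescale it by $p_i^{-1/2}$. For suitable absolute constants $c,c_1$, the following holds with probability at least $1-e^{-\Lambda}$. The sampling matrix $\Omega$ has at most $c_1s\Lambda$ rows, and

$$\tfrac12(V^*V+I)\preceq V^*\Omega^*\Omega V+I\preceq\tfrac32(V^*V+I). \tag{8}$$

We call such an $\Omega$ an *$s$-sample* of $V$. Inequality (8) implies

$$\sigma_j(\Omega V)^2\le\tfrac32\sigma_j(V)^2+\tfrac12. \tag{9}$$

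**Lemma 1 (One level).** *Suppose that $w(C,H)\le s$ and that $\Omega_1,\Omega_2$ are $s$-samples of $C,H^{1/2}$. Define*

$$B=\begin{bmatrix}\Omega_1C\\ \Omega_2H\end{bmatrix},\qquad H'=\operatorname{diag}(0,\Omega_2H\Omega_2^*),\qquad P=I+B^*(I+H')^{-1}B.$$

*Then:*

1. *The number of rows of $B$ and the weight $w(B^*,H')$ are at most $c_2s\Lambda$.*
2. *We have $\frac14\mathcal M(C,H)\preceq P\preceq\frac32\mathcal M(C,H)$.*
3. *If $Z'$ is an $\epsilon$-inverse of $\mathcal M(B^*,H')$, then $I-B^*Z'B$ is a $\frac32(1+s)^2\epsilon$-inverse of $P$.*

*Proof.* Each sample has rank at most $r=c_1s\Lambda$. By (9), both $\|\Omega_1C\|_{\rm nuc}$ and $\operatorname{tr}H'$ are at most $2s+r$. Also,

$$\|\Omega_2H\|_{\rm nuc}\le\|\Omega_2H^{1/2}\|_F\|H^{1/2}\|_F\le2s+r.$$

This proves the first claim.

For the second, write $P=I+C^*\Omega_1^*\Omega_1C+\widehat H$, where $\widehat H=H\Omega_2^*(I+\Omega_2H\Omega_2^*)^{-1}\Omega_2H$. The Woodbury identity and (8) give

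$$0\preceq H-\widehat H=H^{1/2}\big(I+H^{1/2}\Omega_2^*\Omega_2H^{1/2}\big)^{-1}H^{1/2}\preceq2I.$$

The upper bound on $P$ follows from (8). For the lower bound,

$$\mathcal M(C,H)\preceq2(C^*\Omega_1^*\Omega_1C+I)+\widehat H+2I\preceq4P.$$

Finally, put $M'=\mathcal M(B^*,H')=BB^*+H'+I$. Woodbury gives $P^{-1}=I-B^*(M')^{-1}B$. Therefore

$$\pm\big(I-B^*Z'B-P^{-1}\big)\preceq\epsilon B^*(M')^{-1}B\preceq\epsilon I\preceq\epsilon\|P\|P^{-1},$$

and $\|P\|\le\frac32(1+s)^2$. ∎

To draw $\Omega_2$, we can take $u_i=H_{ii}$, so no square root is computed. Drawing $\Omega_1$ requires auxiliary solves.

**Lemma 2 (Finding a sample).** *Let $C$ be $n\times k$, with $n,k,\|C\|\le e^\Lambda$. Let $s\ge1$ satisfy $s\ge\min(k,\|C\|_{\rm nuc})$. We can find an $s$-sample of $C$ in $O(\Lambda)$ stages, each failing with probability at most $2e^{-\Lambda}$. A stage uses $O(nk\Lambda)$ operations and $O(\Lambda)$ applications of one $0.1$-inverse of $\widehat C^*\widehat C+I$. Here $\widehat C=\Omega C/2^i$, and $\Omega$ is a known $s$-sample of $C/2^i$ for some $i\ge1$.*

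*Proof.* Put $D_i=4^{-i}C^*C+I$. Start at $i=O(\Lambda)$, where $\|C\|\le2^i$ and the empty sample satisfies (8).

Given the sample at index $i$, let $\widehat D=\widehat C^*\widehat C+I$ and let $Z$ be its $0.1$-inverse. Since $\frac18D_{i-1}\preceq\widehat D\preceq\frac32D_{i-1}$,

$$0.54\,D_{i-1}^{-1}\preceq Z\widehat DZ\preceq9.68\,D_{i-1}^{-1}.$$

Compute $Y=Z[\widehat C^*\ \ I]G/\sqrt p$, where $G$ is standard Gaussian with $p=O(\Lambda)$ columns. With probability at least $1-e^{-\Lambda}$, every row $v^*$ of $C/2^{i-1}$ has $\|Y^*v\|^2$ between $1/2$ and $3/2$ times $v^*Z\widehat DZv$. This follows from the chi-squared tail bound and a union bound.

Thus $4\|Y^*v\|^2$ lies between $1$ and $60$ times $v^*D_{i-1}^{-1}v$. The latter scores sum to at most

$$\sum_j\frac{\sigma_j(C)^2}{1+\sigma_j(C)^2}\le s.$$

One pass over the rows now produces the sample at index $i-1$. ∎

Set $\rho=c_3\Lambda^2$ and $L=c_2\Lambda\rho$, with $c_3$ large. Say that $(C,H)$ has *order $m$* if $C$ has at most $m$ columns and $\rho m$ rows, and $w(C,H)\le m$.

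**Lemma 3 (Recursion).** *Let $(C,H)$ have order $m\le3k$. If all sampling steps succeed, we can build an $e^{-\Lambda}$-inverse of $\mathcal M(C,H)$. Construction and each application take at most $\rho^3m^2$ arithmetic operations and entry accesses.*

*Proof.* If $m\le L$, direct inversion costs $O(\rho Lm^2)\le\rho^3m^2$.

Otherwise, apply Lemmas 1 and 2 to $(C/L,H/L^2)$ with $s=m/L$. The resulting pair $(B^*,H')$ has order $m/\rho$. Indeed, its weight and column count are at most $c_2s\Lambda=m/\rho$, and it has at most $m$ rows.

Each auxiliary inverse in Lemma 2 also reduces to a pair of order $m/\rho$. To see this, use Lemma 1 with $H=0$, in which case $P=\widehat C^*\widehat C+I$.

Treat these $O(\Lambda)$ smaller pairs recursively. Since $\frac32(1+s)^2e^{-\Lambda}\le0.1$, Lemma 1 supplies all the required $0.1$-inverses. By (7), the last of them preconditions $\mathcal M(C,H)$ with condition number $O(L^2)$. Hence $O(L\Lambda)$ Chebyshev steps suffice.

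The application and construction costs satisfy

$$T_{\rm app}(m)\le cL\Lambda\big[\rho m^2+T_{\rm app}(m/\rho)\big],$$

$$T_{\rm con}(m)\le c\Lambda\big[T_{\rm con}(m/\rho)+\Lambda T_{\rm app}(m/\rho)+\Lambda\rho m^2\big],$$

where $c$ does not depend on $c_3$. For large $c_3$, we have $cL\Lambda\le\rho^2/2$. Induction then bounds both costs by $\rho^3m^2$. ∎

*Proof of Proposition 2.* Let $\widehat C=\Omega C/2^i$, where $i\ge0$ and $\Omega$ is a $k$-sample of $C/2^i$. Let $H_0$ be either $0$ or $H$. By (9), $\|\widehat C\|_{\rm nuc}\le2\|C\|_{\rm nuc}+k$. Hence $(\widehat C/t,H_0/t^2)$ has order $3k$.

Lemma 3, inequality (7), and $O(t)$ Chebyshev steps give a $0.1$-inverse of $\mathcal M(\widehat C,H_0)$. Each application costs $\widetilde O(tk^2)$.

Use this construction with $H_0=0$ to run Lemma 2 with $s=k$. Then use it once more with the final sample and $H_0=H$. By (8), the condition number is at most $3(1.1/0.9)<4$.

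It remains to account for entry access, storage, and failure.

- An entry at any level is zero or a known multiple of one entry of the original $C$ or $H$. Locating it takes $O(\Lambda)$ lookups.
- A call of order $m$ stores $O(m\Lambda)$ numbers and discards each auxiliary solver after use. The last level stores $O(L^2)$ numbers. The total is $\widetilde O(k)$.
- Each recursion has branching at most $\rho$ and depth at most $\log_\rho(3k)$. Altogether there are $O(k\Lambda^2)$ sampling stages, so the failure probability is at most $\delta$. ∎

### 4.2 Proof of Proposition 1

Let $\widehat y=A(:,\mathsf S)\beta$. Multiplying (1) by $\beta^*$ gives

$$\eta\|\beta\|^2\le y^*\widehat y-\|\widehat y\|^2\le\|y\|^2/4.$$

Part (a) follows because $M_0\beta-b=-\eta\beta$.

For (b), we follow the bias and variance comparison of [9, 10]. Set $\gamma=\eta/\mu$ and $\widehat A=A(:,\mathsf S)(R+\gamma I)^{-1}A(\mathsf S,:)$. Then $\widehat y=\widehat A(\widehat A+\mu I)^{-1}y$.

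Put $D=X(:,\mathsf S)X(:,\mathsf S)^*+\gamma I$. Since $2N/k\le\mu/\gamma$, condition (4) gives $X^2\preceq(\mu/\gamma)D$. Consequently,

$$0\preceq A-\widehat A=\gamma XD^{-1}X\preceq\mu I.$$

It follows that $\|(\widehat A+\mu I)^{-1}(A+\mu I)\|\le2$. For a signal $f$, the bias norm $\mu\|(\widehat A+\mu I)^{-1}f\|$ is therefore at most twice its full-data value. The variance is $\varsigma^2\operatorname{tr}[\widehat A^2(\widehat A+\mu I)^{-2}]$. It does not exceed its full-data value, because the eigenvalues of $\widehat A$ are at most those of $A$. ∎

### 4.3 Proof of Theorem 2

Write $q=\lceil\nu\rceil-1$ and denote the centers by $x_1,\dots,x_k$. In this subsection, constants depend on $\nu$, and $\operatorname{polylog}$ denotes a constant times a power of $\log(ek/\lambda)$.

**Lemma 4 (Random shift).** *There is a random full-row-rank matrix $F\in\mathbb R^{k\times n}$, with $n\le10k$, such that*

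$$\operatorname{tr}(F^*RF)\le k\operatorname{polylog}\quad\text{always},\qquad\mathbb E(FF^*)^{-1}\preceq\operatorname{polylog}\cdot R .$$

*Products with $F$ and $F^*$ cost $\widetilde O(kd^q)$. The matrix is generated by independent trials. Each costs $\widetilde O(k(k+d)d^q)$ and is accepted with probability at least $1/2$.*

*Proof.* Let $\mathcal G(\tau)$ be the matrix with entries $\exp(-\tau^2\|x_i-x_j\|^2/2)$. By (5), $R=\mathbb E\mathcal G(1/\sigma)$. On $(0,1]$, the density of $\sigma$ is comparable to $\sigma^{2\nu-1}$.

**Step 1: The tree.** Set

$$J=\Big\lceil\frac{\log_2(1/\lambda)}{2\nu}\Big\rceil,\qquad a=\lceil c\log(ek/\lambda)\rceil,\qquad\epsilon_0=\frac1{a(J+1)},$$

with $c$ large. Draw $\xi$ uniformly from $[1/2,1]$, and put $s_\ell=\xi2^{-\ell}$ for $0\le\ell\le J$.

Fix a smooth probability density that is positive exactly on $(0,1)$. Rescale it to $(0,\epsilon_0)$ and convolve it with the indicator of $[0,1]$. The resulting function $\phi$ is positive exactly on $(0,1+\epsilon_0)$. It satisfies $\sum_{j\in\mathbb Z}\phi(z-j)=1$ and $\|\phi^{(q+1)}\|_{L^2}\le\operatorname{polylog}$.

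At level $\ell$, draw $a$ independent *cuts*

$$z(x)=8\langle g,x\rangle/s_\ell+\upsilon,$$

where $g$ is standard Gaussian and $\upsilon$ is uniform on $[0,1]$. A node $Q$ at level $\ell$ assigns an integer $j_z$ to each cut at levels $0,\dots,\ell$. Its parent omits the assignments at level $\ell$. Its window is

$$\chi_Q(x)=\prod_z\phi(z(x)-j_z).$$

The node contains the centers where $\chi_Q>0$. Discard empty nodes, choose a center $c_Q$ in each remaining node, and write $s_Q=s_\ell$. The leaves are the nodes at level $J$.

A *copy* is a pair consisting of a center and a leaf that contains it. Let $n$ be the number of copies. Accept the tree if $n\le10k$ and every center in each node $Q$ lies within $s_Q$ of $c_Q$.

Each cut doubles the copies of a given center with probability $\epsilon_0$, so $\mathbb En\le ek$. Two centers farther apart than $s_\ell$ can share a window of a level-$\ell$ cut only if a standard normal variable has magnitude at most $1/4$. This has probability below $1/5$. The rejection probability is therefore at most

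$$e/10+(J+1)k^25^{-a}\le1/2.$$

Building and checking the tree costs $\widetilde O(kd)$, if we stop as soon as there are too many copies.

**Step 2: The factor.** For a fresh standard Gaussian $g$ and $x_i\in Q$, set $\zeta_i=\langle g,x_i-c_Q\rangle/s_Q$. Let $\zeta^p\in\mathbb R^k$ have entries $\zeta_i^p$ on $Q$ and zeros elsewhere. Define

$$\Gamma_Q=\sum_{p=0}^q\mathbb E_g\,\zeta^p(\zeta^p)^* .$$

This is a polynomial kernel matrix of rank at most $r=\min(k,(d+1)^q)$. Gaussian moment formulas give each entry in $O(d)$ operations. Pivoted Cholesky therefore yields $\Gamma_Q=U_QU_Q^*$ in $O(|Q|r(r+d))$ operations.

Let $\Pi\in\mathbb R^{n\times k}$ repeat the value at each center on all its copies. Let $\Pi_Q$ do this only for copies in leaves below $Q$. Put

$$E_\ell=\lambda I+\sum_{Q\text{ at levels}\ge\ell}s_Q^{2\nu}\Pi_Q\Gamma_Q\Pi_Q^*.$$

Starting with $F_{J+1}=\lambda^{-1/2}I$, define

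$$F_\ell=F_{\ell+1}\Big(I+\sum_{Q\text{ at level }\ell}Y_QY_Q^*\Big)^{-1/2},\qquad Y_Q=s_Q^\nu F_{\ell+1}^*\Pi_QU_Q.$$

Induction gives $F_\ell F_\ell^*=E_\ell^{-1}$. The matrices $Y_Q$ at one level have disjoint row supports, so their thin singular value decompositions determine the inverse square root. All levels cost $\widetilde O(nr^2)$ to build and $\widetilde O(nr)$ to apply.

Set $F=\Pi^*F_0$. Then $FF^*=\Pi^*E_0^{-1}\Pi\succ0$.

**Step 3: The trace.** Fix an accepted tree. We have $R=\mathbb Evv^*$, where

$$v_i=f(\langle g,x_i\rangle),\qquad f(z)=\sqrt2\cos(z/\sigma+\vartheta),$$

and $\vartheta$ is a uniform phase independent of $g$ and $\sigma$. Thus $\operatorname{tr}(F^*RF)=\mathbb E\|\Pi v\|_{E_0^{-1}}^2$.

Call $g$ *typical* if $|\langle g,x_i-x_j\rangle|\le D\|x_i-x_j\|$ for all $i,j$. For any small constant $c'$, a choice $1\le D\le\operatorname{polylog}$ makes the atypical probability at most $(c'\lambda/k)^2$. Since $\|\Pi v\|_{E_0^{-1}}^2\le2n/\lambda$, atypical directions contribute at most $2n$.

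By the minimum-norm characterization of $E_0^{-1}$, any decomposition $\Pi v=e+\sum_Q\Pi_Qv_Q$ with $v_Q\in\operatorname{range}\Gamma_Q$ satisfies

$$\|\Pi v\|_{E_0^{-1}}^2\le\lambda^{-1}\|e\|^2+\sum_Qs_Q^{-2\nu}v_Q^*\Gamma_Q^\dagger v_Q. \tag{10}$$

If $s_Q\le\sigma$, let $f_Q$ be the degree-$q$ Taylor polynomial of $f$ at $\langle g,c_Q\rangle$. Otherwise, let $f_Q=0$. Write $Q'$ for the parent of $Q$, taking $f_{Q'}=0$ at level zero. Let $v_Q$ list the values of $(f_Q-f_{Q'})(\langle g,x_i\rangle)$ on $Q$. These terms telescope, so $e$ lists the errors $f-f_Q$ on the leaves.

Expand $v_Q=\sum_{p\le q}\alpha_p\zeta^p$, and set $\psi(s)=\min(1,s/\sigma)^{q+1}$. At level zero, $|\alpha_p|\le\sqrt2$. At other levels, for typical $g$,

$$|\alpha_p|\le O(D^{q+1})\psi(s_Q).$$

There are three cases. If $\sigma<s_Q$, the coefficients vanish. If $s_Q\le\sigma<2s_Q$, they are at most $\sqrt2$. If $\sigma\ge2s_Q$, Taylor's theorem for $f^{(p)}$ and the bound $|\langle g,c_Q-c_{Q'}\rangle|\le2Ds_Q$ give

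$$|\alpha_p|\le\sqrt2\,s_Q^p\sigma^{-(q+1)}(2Ds_Q)^{q+1-p}.$$

Likewise, each entry of $e$ is $O(D^{q+1})\psi(s_J)$.

Because $q+1\ge\nu$, integration against the density of $\sigma$ gives

$$\mathbb E\psi(s)^2=O\big(s^{2\nu}\log(e/s)\big),\qquad0<s\le1.$$

The coefficient bounds do not depend on $g$, and

$$\sum_p\mathbb E_g(\zeta^p)^*\Gamma_Q^\dagger\zeta^p=\operatorname{rank}\Gamma_Q\le|Q|.$$

By Cauchy–Schwarz, node $Q$ contributes at most $|Q|\operatorname{polylog}$ to the expectation of (10) over typical directions. Since $s_J^{2\nu}\le\lambda$, the error $e$ contributes at most $n\operatorname{polylog}$. Finally, $\sum_Q|Q|\le(J+1)n$. This proves the trace bound.

**Step 4: The mean.** Let $V$ average the copies of each center, using the leaf windows as weights. Then

$$V\Pi=I,\qquad VV^*\preceq I,\qquad V\Pi_Q=\Delta_Q:=\operatorname{diag}(\chi_Q(x_i)).$$

Conjugating the inequality $\Pi(\Pi^*E_0^{-1}\Pi)^{-1}\Pi^*\preceq E_0$ by $V$ gives

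$$(FF^*)^{-1}\preceq\lambda I+\sum_Qs_Q^{2\nu}\Delta_Q\Gamma_Q\Delta_Q. \tag{11}$$

We first bound $\Gamma_Q$ by a kernel that does not depend on $c_Q$. Fix smooth compactly supported functions

$$h_p(z)=\int e^{i\theta z}\widehat h_p(\theta)\,d\theta$$

that equal $z^p$ on $[-1,1]$. For an accepted tree and typical $g$, we have $\zeta_i^p=D^ph_p(\zeta_i/D)$. Apply Cauchy–Schwarz to the Fourier integral and average over $g$. The phase involving $c_Q$ cancels. Atypical directions contribute a psd matrix of trace at most $O(k)\,c'\lambda/k\le\lambda$. Hence, on the indices of $Q$,

$$\Gamma_Q\preceq\lambda I+O(D^{2q})\,\mathbb E_\theta\,\mathcal G\big(\theta/(Ds_Q)\big). \tag{12}$$

Here $\theta$ has density proportional to $\sum_p|\widehat h_p|$, and all its moments are finite.

Insert (12) in (11). The resulting bound is psd for every tree. We can therefore average over all trees, losing a factor of at most two for acceptance. At level $\ell$, the matrix in (12) is multiplied entrywise by

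$$\sum_Q\chi_Q(x_i)\chi_Q(x_j)=\prod_z\sum_{m\in\mathbb Z}\phi(z(x_i)-m)\phi(z(x_j)-m).$$

Given $\xi$, the factors are independent. Averaging over the offset and direction of a level-$\ell'$ cut turns its factor into

$$\int\mathcal G(8\theta/s_{\ell'})\varrho(\theta)\,d\theta,\qquad\varrho(\theta)=\frac1{2\pi}\Big|\int\phi(z)e^{-i\theta z}\,dz\Big|^2 .$$

We have $\varrho\le1/(2\pi)$. Plancherel's identity gives $\int\varrho\le1$ and $\int\theta^{2q+2}\varrho\le\operatorname{polylog}$.

Entrywise products of the matrices $\mathcal G$ add their squared arguments. Thus the expected contribution of level $\ell$ is at most

$$\lambda I+\operatorname{polylog}\cdot4^{-\nu\ell}\int\mathbb E_\xi\,\mathcal G(\tau/\xi)\,\pi_\ell(d\tau). \tag{13}$$

Here $\pi_\ell$ is the subprobability measure induced by

$$\tau^2=4^\ell\theta^2/D^2+64\sum_{\ell'\le\ell}\sum_{j=1}^a4^{\ell'}\theta_{\ell',j}^2,$$

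where each $\theta_{\ell',j}$ is integrated against $\varrho$. This measure does not depend on $\xi$.

The moment bounds and Hölder's inequality give $\int\tau^{2\nu}d\pi_\ell\le4^{\nu\ell}\operatorname{polylog}$. If $\tau<1$, then all $a$ level-zero frequencies have magnitude below $1/8$. This set has mass at most $(8\pi)^{-a}\le\lambda/k$. Since $\mathcal G\preceq kI$, it contributes at most $\lambda I$ to the integral.

For $\tau\ge1$, the lower bound on the density of $\sigma$ gives

$$\mathbb E_\xi\,\mathcal G(\tau/\xi)=2\tau\int_{1/(2\tau)}^{1/\tau}\mathcal G(1/s)\,ds\preceq O(\tau^{2\nu})R.$$

As $\lambda I\preceq R$, expression (13) is at most $\operatorname{polylog}\cdot R$. Summing over the levels proves the lemma. ∎

We now analyze Algorithm 2. Forming $C$ and $H$ costs $\widetilde O(Nkd^q)$. By (2) and Lemma 4,

$$\operatorname{tr}H=\widetilde O(k),\qquad\|C\|_{\rm nuc}=\widetilde O\big(\sqrt{Nk/\mu}\big).$$

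Proposition 2 applies with $t=\widetilde O(1+\sqrt{N/(k\mu)})$. Since $k,d\le N$, one round has the cost (6).

Let $e=M_0^{-1}b-\beta$ be the current error and $r=M_0e$ the residual. Write $P=(FF^*)^{-1}$ and

$$\mathcal M=\mathcal M(C,H)=I+F^*M_0F/\mu,\qquad z_\star=\mathcal M^{-1}F^*r/\mu.$$

Completing the square gives

$$\|e-Fz\|_{M_0}^2\le\|e\|_{M_0}^2-\mu\|z_\star\|_{\mathcal M}^2+\mu\|z-z_\star\|_{\mathcal M}^2.$$

The identity $F\mathcal M^{-1}F^*/\mu=(M_0+\mu P)^{-1}$ shows that a successful inner solve decreases the squared error by at least

$$\tfrac34\,r^*(M_0+\mu P)^{-1}r.$$

Suppose $\mathbb EP\preceq\alpha R$, with $\alpha=\operatorname{polylog}$. Operator convexity of the inverse and $\mu R\preceq M_0$ imply

$$\mathbb E(M_0+\mu P)^{-1}\succeq(M_0+\mu\mathbb EP)^{-1}\succeq(1+\alpha)^{-1}M_0^{-1}.$$

Multiply the squared error by the indicator that every inner solve so far has succeeded. The expectation of this quantity contracts by $1-3/(4+4\alpha)$ per round.

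Run $O((1+\alpha)\log(3/(\delta\varepsilon^2)))$ rounds. Allocate failure probability $\delta/3$ each to Markov's inequality, the inner solves, and the number of rejected trees. Theorem 2 follows. ∎

### 4.4 Proof of Theorem 3

**(a)** Let $r\ne0$ be the current residual of a system with matrix $H$. Set $v=r/(\sqrt\kappa\|r\|)$, so that $vv^*\preceq H$. The matrix

$$A=\begin{bmatrix}H&v\\v^*&1\end{bmatrix}\oplus I_{N-k-1}$$

is psd with diagonal at most one. Take the first $k$ indices as centers, and let $y$ be the $(k+1)$st coordinate vector. Then $b=v$ and

$$\mu H\preceq M_\eta=H^2+vv^*+\mu H+\eta I\preceq4\mu H.$$

If $\beta$ has accuracy $1/2$, its squared cosine with $M_\eta^{-1}v$ in the $M_\eta$ inner product is at least $3/4$. An exact line search along $\beta$ therefore decreases the squared $H$-norm error by

$$\frac{(r^*\beta)^2}{\beta^*H\beta}\ge\frac{3\mu}{4}r^*M_\eta^{-1}r\ge\frac3{16}r^*H^{-1}r.$$

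This is a fixed fraction of the current squared error. Line search never increases the error, so $O(\log(2\kappa/\varepsilon))$ calls suffice in expectation.

**(b)** Let $W$ be the given matrix, with rows $w_i$, and let $r$ be the current residual. Extend the rows to unit vectors

$$x_i=\big(w_i,\sqrt{1-\|w_i\|^2}\big)\in\mathbb R^{n+1}.$$

Use $m$ copies of each point $\pm x_i$, with labels $\pm r_i$. The centers are $\pm he_j$, $j\le n$, with label zero. Here $h=c/\kappa$ for a small constant $c$. Each entry of $A(:,\mathsf S)$ is computable in constant time.

Write $K(x,x')=\varphi(\|x-x'\|^2)$. Consider odd coefficient vectors, which assign $\pm z_j/h$ to the center $\pm he_j$. Their loss equals

$$2m\big(\|r-\widetilde Wz\|^2+\gamma\|z\|^2\big),$$

where

$$\widetilde W_{ij}=\frac{\varphi(1+h^2-2hW_{ij})-\varphi(1+h^2+2hW_{ij})}{h},$$

$$\gamma=\frac{\alpha^2+\mu\alpha}{mh^2},\qquad\alpha=1-\varphi(4h^2).$$

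For $\nu\ge1$, formula (5) gives $\alpha\le\mathbb E\min(1,2h^2/\sigma^2)=O(h^2\log(1/h))$. Since $\mu/m\le\kappa^{-2}$, we obtain $\gamma=O(\kappa^{-2}\log^2(2\kappa))$.

Taylor's theorem gives $\widetilde W_{ij}=c_hW_{ij}+O(h^2|W_{ij}|^3)$, where $c_h=-4\varphi'(1+h^2)$ is comparable to one. The remainder has absolute row and column sums $O(h^2)$. For small $c$, it follows that

$$\|\widetilde W-c_hW\|\le\frac{c_h}{4\kappa},\qquad\sigma_{\min}(\widetilde W)\ge\frac{3c_h}{4\kappa}.$$

The exact minimizer therefore removes an $\Omega(\log^{-2}(2\kappa))$ fraction of the loss at zero. A solution of accuracy $1/2$ achieves at least three quarters of this decrease. By symmetry and convexity, taking its odd part does not increase its loss.

Repeat on the residual, discarding calls that do not decrease it. After $O(\log^2(2\kappa))$ expected calls, we have $\|r-\widetilde Wz\|\le\|r\|/8$. Then

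$$\|r-W(c_hz)\|\le\tfrac18\|r\|+\tfrac13\|\widetilde Wz\|\le\tfrac12\|r\|.$$

Iterative refinement completes the proof. ∎

## 5 Conclusions

The $k^3$ cost of restricted KRR can be removed without any assumption on the centers. With a shift of size $\eta_\star$, every bounded kernel admits a solver with $\widetilde O(Nk)$ operations and $\widetilde O(k)$ storage. For Matérn kernels with $\mu\ge k/N$, the shift is unnecessary, and only smoothness above one adds a dimension factor to the cost. This answers the question of [1] up to logarithmic factors in these regimes. An answer for every kernel with no shift would require a nearly quadratic solver for general dense systems.

These results are asymptotic and assume exact arithmetic. The logarithmic overhead of the recursion is large, and we report no implementation. Theorem 3 consists of reductions and gives no unconditional lower bound. It matches the second term of Theorem 1 for $\mu\ge N/k$ and that of Theorem 2 for $\nu\ge1$. Better thresholds may exist for smaller regularization or rougher kernels.

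Two questions remain open. One is whether the unshifted Matérn problem can be solved in nearly linear storage at the same cost. The other is whether the squared exponential kernel admits a random shift like that of Lemma 4 in moderately high dimension.
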